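# A Variance-Based Convergence Proof for the Variable Sample Distributed Computation of Stochastic Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Zhang, Wang and Dong for the variable sample distributed algorithm. The setting is theirs: compact convex strategy sets, smooth Lipschitz costs, a contractive best response mapping with interior iterates, and asymptotically unbiased sample averages of independent observations. The theorem states that, with probability one, a subsequence of the iterates converges to the Nash equilibrium and the players' gradients tend to zero along it. Our proof consists of one deterministic inequality, the variance of a sample mean and Fatou's lemma. It uses no large deviation estimate, and it requires of the sample sizes only that they tend to infinity. Under the summability condition of the original theorem, the same inequality and Hoeffding's bound give almost sure convergence of the whole sequence.

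**Key words.** Stochastic Nash equilibrium; distributed algorithm; sample average approximation; sample size schedule.

# 1 Introduction

When the costs in a noncooperative game are expectations without a closed form, an equilibrium has to be computed from samples. This paper concerns the most direct way of doing so: at each iteration, every player minimizes a sample average of his cost against the previous decisions of his rivals.

The deterministic form of this iteration was analyzed through contraction mappings by Bertsekas [1] and by Li and Basar [6]. Homem-de-Mello [3] studied optimization methods in which the sample changes between iterations. Zhang, Wang and Dong [9] combined the two ideas in the *variable sample distributed algorithm* (VSDA). Their main result, Theorem 3.1 together with its companion Theorem 3.2, assumes that the sample sizes $N_k$ satisfy

$$\sum_{k=1}^{\infty}\alpha^{N_k}<\infty\qquad\text{for every }\alpha\in(0,1). \tag{1.1}$$

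It concludes that the gradient norms and the distance to the equilibrium have limit inferior zero with probability one. The argument in [9] imports an exponential convergence theorem for solutions of sample average problems. It then uses the Borel–Cantelli lemma, a common contraction modulus for the sampled best response mappings, and two proofs by contradiction. Our comparisons refer to [9]; we have not consulted the later journal article [8] on this method.

Related iterations have since been treated as contractions perturbed by errors, and we borrow this viewpoint. The closest work is that of Lei, Shanbhag, Pang and Sen [5, Propositions 2 and 3]. They prove almost sure and mean convergence of inexact proximal best responses, taking a bound on the error of each response as a hypothesis. Lei and Shanbhag [4] derive such a bound for sample average responses, using the strong convexity supplied by a proximal term. For chance-constrained problems, Zhu and Han [10, Theorem 4] assume a uniform tail bound on the error and apply the Borel–Cantelli lemma. In the VSDA there is no proximal term, the sampled problems need not have unique solutions, and the error bound is what has to be proved.

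Our proof rests on two observations. First, up to an arbitrarily small constant, the error in a best response is bounded by the sampling errors in *finitely many fixed function values*. This follows from the comparison of minimizers and the finite covering argument that are standard for sample average approximation; see Shapiro [7]. Secondly, the theorem is a statement about a limit inferior, so by Fatou's lemma *convergence in mean suffices*. Together they reduce the probabilistic work to the variance of a scalar average. The tools are classical, and the contribution is this reduction. It dispenses with all four ingredients of the original argument listed above, and it weakens (1.1) to $N_k\to\infty$. No result of [9] is used.

Section 2 describes the game. Section 3 states the algorithm and proves the theorem, by way of one lemma that is proved in the appendix. Section 4 examines the roles of (1.1) and of independence, and Section 5 concludes.

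# 2 Stochastic Nash Equilibrium and Distributed Algorithm

## 2.1 Description

Player $i\in I=\{1,\dots,M\}$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ to minimize the finite expected cost

$$F_i(x_i,x_{-i}):=\mathbb E[f_i(x_i,x_{-i},\xi)].$$

Here $x_{-i}$ collects the decisions of the rivals, and $\xi$ is a random vector with values in $\Xi$. Write $X=X_1\times\dots\times X_M$. The costs are Lipschitz continuous by the standing assumption of [9, Section 2.1]. We use it in the following form: for some $L>0$,

$$|f_i(x,\xi)-f_i(x',\xi)|\le L\|x-x'\|\qquad\text{for all }x,x'\in X,\ \xi\in\Xi,\ i\in I. \tag{2.2}$$

Remark 3.2 treats a weaker form.

## 2.2 Contraction property

The best response mapping $h=(h_1,\dots,h_M):X\to X$ is given by

$$h_i(x):=\arg\min_{u\in X_i}F_i(u,x_{-i}).$$

Fix an initial point $x^0\in X$. The deterministic distributed algorithm generates $y^0=x^0$ and $y^k=h(y^{k-1})$. The conditions on the game are numbered as in [9].

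**(A1)** Each $X_i$ is compact and convex, and its interior contains $y_i^k$ for all $k\ge1$.

**(A2)** Each $f_i(\cdot,\xi)$ is twice continuously differentiable on $X$ and convex in $x_i$.

**(A3)** The mapping $h$ is single-valued and continuously differentiable, with $\kappa:=\max_{x\in X}\|Dh(x)\|<1$.

Since $X$ is convex, the mean value inequality gives

$$\|h(x)-h(x')\|\le\kappa\|x-x'\|\qquad\text{for all }x,x'\in X. \tag{2.3}$$

By Banach's fixed point theorem, $h$ has a unique fixed point $x^*$, and $y^k\to x^*$. The fixed points of $h$ are exactly the Nash equilibria, so $x^*$ is the unique equilibrium.

# 3 Variable Sample Distributed Algorithm

## 3.1 Sample average approximation

Let $\{N_k\}$ be a deterministic schedule of sample sizes.

---

**Algorithm 1: VSDA, without the stopping test.** For $k=1,2,\dots$:

**Step 1.** Draw $\xi^k_1,\dots,\xi^k_{N_k}\in\Xi$ and set $F_i^k(x):=\frac1{N_k}\sum_{n=1}^{N_k}f_i(x,\xi_n^k)$.

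**Step 2.** For each $i\in I$, let $x_i^k$ minimize $F_i^k(\cdot,x_{-i}^{k-1})$ over $X_i$, with ties broken by any measurable rule.

---

As in [9, Sections 3.1 and 3.3], the observations within one iteration are independent, and their distribution may change with $k$. We assume nothing about the dependence between different iterations. The remaining conditions of [9] are the following.

**(A4)** For each $i$ and $x$, the values $F_i^k(x)$ are almost surely bounded above by a constant independent of $k$.

**(A5)** For each $i$ and $x$, $\mathbb E[F_i^k(x)]\to F_i(x)$ as $k\to\infty$.

We shall not need (A4). Subtracting $f_i(x^0,\xi)$ from $f_i(x,\xi)$ changes no minimizer and no gradient, and it preserves (2.2), (A1)–(A3) and (A5). We therefore assume from now on that

$$|f_i(x,\xi)|\le LR,\qquad\text{where }R:=\operatorname{diam}X. \tag{3.4}$$

## 3.2 Convergence analysis

The following lemma holds for every realization of the samples.

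**Lemma 3.1** *Suppose that (2.2), (A1) and (A3) hold. For every $\epsilon>0$ there are a finite set $D\subset X$ and a constant $C$, depending neither on $k$ nor on the samples, such that for all $k\ge1$,*

$$\|x^k-h(x^{k-1})\|\le\epsilon+CS_k,\qquad S_k:=\sum_{i\in I}\sum_{w\in D}|F_i^k(w)-F_i(w)|. \tag{3.5}$$

Its proof, a short compactness argument, is in the appendix.

### 3.2.1 Accumulation point

Condition (1.1) forces $N_k\to\infty$. Hence the next statement contains both Theorem 3.1 and Theorem 3.2 of [9].

**Theorem 3.1** *Suppose that (2.2), (A1)–(A3) and (A5) hold, that the observations within each iteration are independent, and that $N_k\to\infty$. Then $\mathbb E\|x^k-x^*\|\to0$, and with probability one*

$$\liminf_{k\to\infty}\|x^k-x^*\|=0\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla_{x_i}F_i(x^k)\|=0\quad\text{for all }i\in I. \tag{3.6}$$

**Proof of Theorem 3.1.** Fix $\epsilon>0$ and put $d_k:=\|x^k-x^*\|\le R$. Lemma 3.1, (2.3) and $h(x^*)=x^*$ give

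$$d_k\le\kappa d_{k-1}+\epsilon+CS_k. \tag{3.7}$$

By independence and (3.4), the variance of $F_i^k(w)$ is at most $(LR)^2/N_k$. Thus (A5) yields

$$\mathbb E|F_i^k(w)-F_i(w)|\le\frac{LR}{\sqrt{N_k}}+\big|\mathbb E[F_i^k(w)]-F_i(w)\big|\longrightarrow0. \tag{3.8}$$

Since $D$ is finite, $\mathbb E[S_k]\to0$. Taking expectations in (3.7), we find that the finite number $r:=\limsup_k\mathbb E[d_k]$ satisfies $r\le\kappa r+\epsilon$. As $\epsilon$ is arbitrary and $\kappa<1$, we get $r=0$. Fatou's lemma now gives

$$\mathbb E\big[\liminf_k d_k\big]\le\liminf_k\mathbb E[d_k]=0,$$

which proves the first assertion of (3.6).

For the second, it suffices to show that $\nabla_{x_i}F_i$ is continuous and vanishes at $x^*$. The gradient $\nabla_{x_i}f_i(\cdot,\xi)$ is continuous by (A2) and bounded by $L$. By dominated convergence, $\nabla_{x_i}F_i=\mathbb E[\nabla_{x_i}f_i]$ is continuous on $X$. By (A1), $y_i^k$ is an interior minimizer of $F_i(\cdot,y_{-i}^{k-1})$, so $\nabla_{x_i}F_i(y_i^k,y_{-i}^{k-1})=0$. Letting $k\to\infty$ gives $\nabla_{x_i}F_i(x^*)=0$. ■

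The next two remarks show that the proof also covers other readings of the standing assumptions in [9].

**Remark 3.1** Independence, (A5) and $N_k\to\infty$ serve only to obtain the limit in (3.8). For the bounded costs (3.4), that limit just says that $F_i^k(w)\to F_i(w)$ in probability for each fixed $w$. The theorem therefore holds for every sampling scheme with this pointwise consistency, dependent or not.

**Remark 3.2** Suppose that each sample consists of independent copies of $\xi$. Then Theorem 3.1 remains true if (2.2) is weakened to Lipschitz continuity in $x_i$ alone, with an integrable modulus $L(\xi)$.

To see this, normalize by subtracting $f_i(x_i^0,x_{-i},\xi)$, so that $|f_i|\le RL(\xi)$. Let $\omega_\delta(\xi)$ be the largest value of $|f_i(x,\xi)-f_i(x',\xi)|$ over $i\in I$ and $\|x-x'\|\le\delta$. By (A2) and dominated convergence, $\mathbb E[\omega_\delta]\to0$ as $\delta\to0$. In the proof of Lemma 3.1, replace $L\delta$ by $\mathbb E[\omega_\delta]$ and add $M|\bar\omega^k_\delta-\mathbb E[\omega_\delta]|$ to $S_k$, where $\bar\omega_\delta^k$ is the $k$th sample average of $\omega_\delta$. The law of large numbers in $L^1$ gives $\mathbb E[S_k]\to0$. The rest is unchanged, with $L(\xi)$ dominating the gradients.

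### 3.2.2 Termination

Convergence in mean also recovers [9, Proposition 3.1].

**Proposition 3.1 (Finite Termination)** *Under the hypotheses of Theorem 3.1, for every $\tau>0$ the index $K:=\inf\{k\ge1:\|x^{k+1}-x^k\|<\tau\}$ is finite with probability one.*

**Proof of Proposition 3.1.** If $K=\infty$, then $d_k+d_{k+1}\ge\tau$ for every $k\ge1$. Hence $\tau\,\mathbb P\{K=\infty\}\le\mathbb E[d_k]+\mathbb E[d_{k+1}]\to0$. ■

# 4 Sampling Schedules

This section is not needed for Theorem 3.1. It identifies what condition (1.1) adds.

## 4.1 Convergence of the whole sequence

We use Hoeffding's inequality [2]: the average of $N$ independent random variables with values in $[-B,B]$ differs from its mean by at least $t>0$ with probability at most $2\exp(-Nt^2/(2B^2))$. Combining an exponential bound with a summable schedule is the device of [3].

**Proposition 4.1** *If (1.1) holds in addition to the hypotheses of Theorem 3.1, then with probability one $x^k\to x^*$ and $\nabla_{x_i}F_i(x^k)\to0$ for all $i\in I$.*

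**Proof of Proposition 4.1.** For fixed $i$, $w$ and $t>0$, Hoeffding's inequality gives

$$\mathbb P\big\{|F_i^k(w)-\mathbb E[F_i^k(w)]|\ge t\big\}\le2\alpha^{N_k},\qquad\alpha:=e^{-t^2/(2L^2R^2)}.$$

By (1.1), the Borel–Cantelli lemma and (A5), $F_i^k(w)\to F_i(w)$ almost surely. So for each $\epsilon>0$ we have $S_k\to0$ almost surely, and (3.7) gives $\limsup_k d_k\le\epsilon/(1-\kappa)$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $x^k\to x^*$ almost surely. The gradients converge because $\nabla_{x_i}F_i$ is continuous and vanishes at $x^*$. ■

## 4.2 A two-player game

**Example 4.1** Let $X_1=X_2=[-2,2]$, $\Xi=[-1,1]$, $\mathbb E[\xi]=0$ and

$$f_i(x,\xi)=\tfrac12\big(x_i-\tfrac14x_{-i}-\xi\big)^2.$$

Let every observation have the law of $\xi$, and start at $x^0=0$. Then $h(x)=(x_2/4,x_1/4)$, $x^*=0$, and (2.2) and (A1)–(A5) hold. If $\bar\xi_k$ denotes the mean of the $k$th sample, then

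$$x_1^k=x_2^k=u_k,\qquad u_k=\tfrac14u_{k-1}+\bar\xi_k,\qquad\nabla_{x_i}F_i(x^k)=\tfrac34u_k.$$

*(a) Proposition 4.1 holds for no schedule that violates (1.1).* Suppose that $\sum_k\alpha^{N_k}=\infty$ for some $\alpha\in(0,1)$, and pick $p\in(\alpha,1)$. Let $\xi$ be uniform on $[0,1-p]$ with probability $p$, and uniform on $[-p,0]$ otherwise. Then $\mathbb E[\xi]=0$, and $\mathbb P\{\xi\ge c\}\ge\alpha$ for some $c>0$. Take all observations independent. The events $\{\bar\xi_k\ge c\}$ are independent and have probability at least $\alpha^{N_k}$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur, and then $u_k\not\to0$.

*(b) Dependence within a sample must be restricted.* Let $\xi$ be uniform on $\{t:3/4\le|t|\le1\}$, and let all observations within an iteration coincide. Then $|u_k|\ge3/4-1/2=1/4$ for all $k\ge1$. Both assertions of (3.6) fail, whatever the schedule.

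*(c) Successive steps need not contract.* The proof in [9] uses the inequality $\|x^{k+2}-x^{k+1}\|\le\kappa'\|x^{k+1}-x^k\|$, with $\kappa'<1$, on every sample path. Take all observations independent and uniform on $[-1,1]$. With positive probability, $\bar\xi_1$ and $\bar\xi_2$ are close to $0$ while $\bar\xi_3$ is close to $1$, and then $|u_3-u_2|>|u_2-u_1|$. The inequality fails because consecutive iterates come from different sampled mappings. Inequality (3.7) avoids this by comparing each step with the fixed mapping $h$.

# 5 Conclusion

Under the assumptions of Theorem 3.1, the error of the VSDA is controlled, up to any tolerance, by finitely many scalar sample averages. Their variances give convergence in mean as soon as $N_k\to\infty$, and the theorems of Zhang, Wang and Dong follow from Fatou's lemma. Condition (1.1) is exactly the condition on the schedule that guarantees almost sure convergence of the whole sequence to $x^*$ for all games and samples satisfying those assumptions.

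The proof gives no rate, because the constant $C$ comes from compactness. To extract one from it would require a quantitative bound on the growth of each $F_i$ away from the best response.

# Appendix

**Proof of Lemma 3.1.** For $y,z\in X$, define

$$G(y,z):=\sum_{i\in I}\big[F_i(y_i,z_{-i})-F_i(h_i(z),z_{-i})\big].$$

This function is continuous. Since best responses are unique, it is positive unless $y=h(z)$. By compactness of $X\times X$, there is an $\eta>0$ such that

$$\|y-h(z)\|\ge\epsilon\quad\Longrightarrow\quad G(y,z)\ge\eta. \tag{A.9}$$

Choose $\delta>0$ with $4ML\delta\le\eta/2$, and a finite set $D\subset X$ such that every point of $X$ is within distance $\delta$ of $D$. By (2.2), $F_i^k-F_i$ is $2L$-Lipschitz, so

$$|F_i^k(x)-F_i(x)|\le\sum_{w\in D}|F_i^k(w)-F_i(w)|+2L\delta\qquad\text{for all }x\in X. \tag{A.10}$$

By Step 2 of the algorithm, each bracket in $G(x^k,x^{k-1})$ becomes nonpositive when $F_i$ is replaced by $F_i^k$. Applying (A.10) to both terms of each bracket gives

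$$G(x^k,x^{k-1})\le2S_k+4ML\delta\le2S_k+\eta/2.$$

By (A.9), either $\|x^k-h(x^{k-1})\|<\epsilon$ or $S_k\ge\eta/4$. In the second case, $\|x^k-h(x^{k-1})\|\le R\le(4R/\eta)S_k$. Hence (3.5) holds with $C=4R/\eta$. ■
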